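\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tJ}{\tilde J_\alpha}
\newcommand{\Jawi}{J_{\rm awi}}
\newcommand{\Ett}{E_{\rm tt}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{No Spurious Local Minima in Finite-Aperture Travel Time Tomography with Regular Ray Geometry, and Error Bounds for Extended Source Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended source inversion is known to avoid cycle-skipping for one trace in a homogeneous medium. Its use in heterogeneous media rests on the belief that least-squares travel time tomography has no spurious stationary points. We show that such points exist, and prove the corresponding statement for local minimizers. The medium is smooth, isotropic and three-dimensional. The survey is any compact set of source--receiver pairs on the boundary that leaves at least one boundary point unused. A model is regular if each recorded pair is joined through the interior by a unique fastest ray, free of conjugate points and transversal to the boundary. Every regular local minimizer of the mean-square travel time error, with respect to smooth perturbations, fits the times exactly. Every other regular stationary point is a strict saddle. No proximity to the true model is assumed. A quantitative version bounds the travel time error at local minimizers of trace-normalized extended source objectives, uniformly over $C^\infty$-compact sets of single-arrival models. For wavelet support radius $\lambda$ and noise-to-signal ratio $\eta\le 1/2$, the bound is a positive power of $\lambda+\eta^2$ when traces are modeled with the wave equation. It is linear in $\lambda+\eta^2$ when they are modeled with geometric optics.
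\end{abstract}

\section{Introduction}

Seismic and ultrasonic imaging estimate wave velocity by fitting recorded waves, and the size of these problems dictates local optimization. For the mean-square waveform misfit, local optimization tends to fail unless the initial model predicts arrival times to a fraction of a period \cite{VO}. Source extension addresses this ``cycle-skipping'' by giving each trace its own source wavelet and penalizing wavelet energy away from time zero. Matched source waveform inversion \cite{HNS} and adaptive waveform inversion (AWI) \cite{WG} are methods of this type.

Symes \cite{S21} analyzed the case of one trace and one unknown constant slowness; see also \cite{SCM22}. For noise-free data, every stationary point of his reduced objective predicts the travel time to within the support radius of the wavelet. He proposed extending this understanding to realistic problems. For heterogeneous media with single arrivals, the AWI objective is known to converge at high frequency to the mean-square travel time error \cite{S24}. That result transfers the question to travel time tomography. Symes, Chen and Minkoff \cite{SCM24} record the common belief that the tomographic misfit has no stationary points besides its global minimizers, and note that it appears to lack theoretical support.

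Other available results do not decide the matter. Uniqueness and stability theorems such as \cite{MR} identify the global minimizer but do not exclude other local ones. Berryman \cite{B} used the concavity of travel time in slowness to obtain convex feasibility constraints. Convexification \cite{KLRY} replaces the data misfit by a different functional, posed for an approximation of the problem. Convexity results for transport misfits concern models with a few parameters \cite{M}.

This paper answers the question for finite-aperture surveys in three dimensions, among smooth models whose recorded rays are regular in the sense of the abstract. Spurious stationary points do occur, even with exact data (Theorem \ref{thm:saddle}). However, none of them is a local minimizer: at each one the Hessian has a negative direction (Theorem \ref{thm:tomo}). In the language of \cite{GHJY}, they are strict saddles. The misfit is the ordinary one, with arbitrary weights on the traces. Neither a convex foliation nor a good initial model is needed.

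The underlying result is a decoupling principle (Theorem \ref{thm:main}). If an objective is a sum or integral of single-trace losses, each depending on the model through its travel time, then at a regular local minimizer \emph{each loss is stationary separately}. With geometric optics modeling, this reduces the heterogeneous problem to the single-trace problem of \cite{S21}. A quantitative form of the principle yields error bounds for the full wave equation, on compact sets of single-arrival models (Theorem \ref{thm:esi}).

The mechanism is Fermat's principle. A rapid oscillation of the slowness has little first-order effect on travel times, but at second order it speeds up the rays that run along its layers. This is the fast-path effect of ray perturbation theory and random media \cite{SS,RMS}. The use of oscillations to realize a prescribed quadratic effect goes back to Nash \cite{N}. The main new step is to show that these gains, together with first-order changes, produce \emph{every} smooth function on the survey (Proposition \ref{prop:rep}).

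In three dimensions one oscillation affects a whole great circle of ray directions, so rays cannot be adjusted one at a time. This obstruction disappears on a thin band of directions. At the edge of the illuminated region only a thin band occurs, and the argument sweeps inward from there. Nearly tangent rays play a similar part in the layer stripping of Uhlmann and Vasy \cite{UV}.

The next section sets up the problem, and the one after it constructs the spurious stationary point. The fourth section relates extended source objectives to travel time losses, and the fifth proves the main theorems. The Appendix supplies the result on thin bands, which concerns a weighted Funk transform.

\section{An Acoustic Transmission Inverse Problem}

A \emph{model} is a slowness $m$ on $\bR^3$ such that $\log m$ is smooth and bounded with all its derivatives. Models carry the topology of uniform convergence of all derivatives of $\log m$. \emph{Rays} are geodesics of $m^2dx^2$, parametrized by travel time.

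Let $\Omega\subset\bR^3$ be a connected open set with smooth boundary. Let $\cP$ be the manifold of unordered pairs $y=\{x_s,x_r\}$ of distinct points of $\partial\Omega$. By reciprocity, the order of source and receiver is immaterial.

A \emph{survey} is a nonempty compact set $Y\subset\cP$. It has \emph{finite aperture} if some point of $\partial\Omega$ belongs to no pair in $Y$. This is automatic if $\Omega$ is a half-space or a slab. The traces are weighted by a Borel probability measure $\mu$ on $Y$, which may be discrete or continuous. The norm of $L^2(\mu)$ is written $\|\cdot\|_\mu$.

Two classes of models will be used.
\begin{itemize}
\item The set $M$ of \emph{regular} models. For each $y\in Y$, a unique path $\gamma_y$ of least time joins the two points, and they are not conjugate along it. This ray lies in $\Omega$ apart from its endpoints, where it is transversal to $\partial\Omega$. Its travel time is $\tau[m](y)$.
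\item The set $M_1\subset M$ of \emph{single-arrival} models, for a record length $\tmax$. For each $y\in Y$, $\tau[m](y)<\tmax$, and no other ray joins the two points in time at most $2\tmax$.
\end{itemize}
Both sets are open, and their defining conditions persist for $y$ near $Y$. Indeed, non-conjugacy gives local uniqueness by the inverse function theorem, and a limit of competing rays is a competing ray. In particular $\gamma_y$ and $\tau[m](y)$ depend smoothly on $y$ and $m$.

The pressure radiated by a wavelet $w$ at $x_s$ is the causal solution of
\[
(m^2\partial_t^2-\nabla^2)p=w(t)\delta(x-x_s).
\]
Its trace at $x_r$ is $G*w$, with $G$ the Green's function. We use the following standard fact of geometric optics \cite{F,D}; compare \cite[eq.~(16)]{S24}. For $m\in M_1$ and $y\in Y$,
\begin{equation}\label{eq:green}
G(t)=A\bigl(\delta(t-\tau)+b(t-\tau)\mathbf 1_{t\ge\tau}\bigr),\qquad t<2\tmax,
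\end{equation}
where the amplitude $A>0$ and the tail $b\in C^\infty([0,\tmax])$ depend smoothly on $y$ and $m$. Hadamard's construction near $\gamma_y$ gives an expression of this form. By propagation of singularities it differs from $G$ by a smooth function, which vanishes for $t<\tau$ by causality and is absorbed in $b$.

Traces belong to $L^2(0,\tmax)$. Wavelets belong to $L^2(-\tau,\tmax-\tau)$, so that their direct arrivals fall within the record. The geometric optics and wave equation modeling operators are
\begin{equation}\label{eq:mod}
F_0[m]w(t)=A\,w(t-\tau),\qquad F[m]=(1+B)F_0[m],\qquad Bv(t)=\int_0^t b(t-t')v(t')\,dt'.
\end{equation}
The dependence on $y$ is suppressed. For constant $m$, $b=0$ and $A=1/(4\pi|x_s-x_r|)$, so both operators reduce to the one in \cite{S21}.

\begin{quote}
\noindent\textbf{Inverse Problem:} given nonzero traces $d_y$, find a model $m$ and wavelets $w_y$, supported in a prescribed short interval about $t=0$, for which the mean of $\|F[m]w_y-d_y\|^2/\|d_y\|^2$ over the survey is below a prescribed level.
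\end{quote}

All data are assumed measurable in $y$. For $f\in C_c^\infty(\Omega)$ and a function $J$ of the model, $DJ[m]f$ and $D^2J[m](f,f)$ denote the first and second derivatives of $s\mapsto J[m(1+sf)]$ at $s=0$. The model $m$ is \emph{stationary} if $DJ[m]=0$.

Fix an integer $k\ge1$. Call $m$ \emph{$\eps$-minimal} for $J$ if
\begin{equation}\label{eq:epsmin}
|DJ[m]f|\le\eps\|f\|_{C^k},\qquad D^2J[m](f,f)\ge-\eps\|f\|_{C^k}^2\qquad\text{for all }f\in C_c^\infty(\Omega).
\end{equation}
Every local minimizer is $0$-minimal. A positive $\eps$ accommodates the stopping tolerance of a second-order method. It also accommodates a small regularization term, such as a multiple of a squared $H^k$ norm over a bounded region.

As usual, the members of a bounded subset of $C_c^\infty$ are supported in a common compact set.

\section{Travel Time Inversion}

A \emph{loss} is a bounded measurable function $\ell(t,y)$ of class $C^2$ in $t$, with $|\partial_t\ell|,|\partial_t^2\ell|\le\Lambda$ for some $\Lambda$. Here $t$ ranges over an open interval containing the travel times of the models under consideration. Set
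\begin{equation}\label{eq:E}
E[m]=\int_Y\ell(\tau[m](y),y)\,d\mu(y),\qquad \rho(y)=\partial_t\ell(\tau[m](y),y).
\end{equation}
Least-squares tomography with bounded picks $t_{\rm obs}$ is the case
\[
\Ett[m]=\tfrac12\|\tau[m]-t_{\rm obs}\|_\mu^2,
\]
in which $\rho$ is the travel time residual.

Let $m\in M$. Since $\gamma=\gamma_y$ minimizes time and its endpoints are not conjugate, its index form $\mathrm{Ind}$ is positive definite on normal vector fields that vanish at the endpoints. Let $\Gamma(t,t')$ be the corresponding Dirichlet Green's kernel of the Jacobi operator. We write it as a $3\times3$ matrix taking covectors at $\gamma(t')$ to normal vectors at $\gamma(t)$.

The kernel is Lipschitz in $(t,t')$, and its diagonal is smooth in $t$, $y$ and $m$. For $0<t<\tau$ and nonzero $\omega\perp\dot\gamma(t)$,
\begin{equation}\label{eq:pos}
\omega\cdot\Gamma(t,t)\omega=\sup_{V\ne0}\frac{(\omega\cdot V(t))^2}{\mathrm{Ind}(V,V)}>0 .
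\end{equation}
The following formulas are classical; see \cite{SS}.

\begin{proposition}\label{prop:var}
For $m\in M$, $D\tau[m]f=If$ and $D^2\tau[m](f,f)=-Q(f)$, where
\[
If(y)=\int_0^\tau f(\gamma(t))\,dt,\qquad
Q(f)(y)=\int_0^\tau\!\!\int_0^\tau\nabla f(\gamma(t))\cdot\Gamma(t,t')\nabla f(\gamma(t'))\,dt'\,dt .
\]
Consequently
\begin{equation}\label{eq:hess}
DE[m]f=\int\rho\,If\,d\mu,\qquad
D^2E[m](f,f)=\int\bigl(\partial_t^2\ell\,(If)^2-\rho\,Q(f)\bigr)\,d\mu .
\end{equation}
\end{proposition}

\begin{proof}
The time along a path in the model $m(1+sf)$ is $\int m|dx|+s\int fm|dx|$. The ray $\gamma^s$ of that model is stationary for this functional, so $d\tau/ds=\int_{\gamma^s}fm|dx|$. This gives the first formula.

Let $V$ be the normal part of $\partial_s\gamma^s$ at $s=0$. A normal variation of a geodesic leaves its length element unchanged to first order. Hence $d^2\tau/ds^2=\int\nabla f\cdot V\,dt$ at $s=0$. Differentiating the stationarity condition gives
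\[
\mathrm{Ind}(V,V')+\int\nabla f\cdot V'\,dt=0
\]
for every normal field $V'$ vanishing at the endpoints. Thus $V(t)=-\int\Gamma(t,t')\nabla f(\gamma(t'))\,dt'$, which gives the second formula. The chain rule yields \eqref{eq:hess}.
\end{proof}

The first theorem shows that stationarity alone does not imply a fit to the data.

\begin{theorem}\label{thm:saddle}
There are a finite-aperture survey, a measure $\mu$, and models $m_0,m_*\in M_1$ that agree outside a compact subset of $\Omega$, with the following property. For the exact picks $t_{\rm obs}=\tau[m_*]$, the model $m_0$ is stationary for $\Ett$, and $\Ett[m_0]>0$.
\end{theorem}

\begin{proof}
Put $u=\log|x|$, $\Omega=\{0<u<1\}$ and $\tmax=2$. Let $m_0$ be a radial model equal to $1/|x|$ for $|u|\le10$. In that region the metric is that of the cylinder $\bR\times S^2$.

Place sources on the equator of the inner sphere and receivers on the equator of the outer one. Record the pairs whose difference in longitude $\Delta$ lies in $[-1,1]$, and let $\mu$ be uniform in the source longitude and in $\Delta$. The travel time is $\tau_0(\Delta)=\sqrt{1+\Delta^2}$. Every other ray takes time at least $2\pi-1>4$, and $m_0\in M_1$.

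Along each recorded ray, $u$ is linear in $t$. For fixed $\Delta$, the average of $If$ over the source longitude is therefore $\tau_0(\Delta)\bar f$, where $\bar f$ is the mean of $f$ over $u$ and longitude in the equatorial annulus. If $m_*$ is radial, its travel time is a function $\tau_*(\Delta)$. Then $m_0$ is stationary as soon as the single equation
\begin{equation}\label{eq:one}
\int_{-1}^1(\tau_0-\tau_*)\,\tau_0\,d\Delta=0
\end{equation}
holds.

Choose $q_1,q_2\in C_c^\infty(0,1)$ with $q_1\ne0$, $\int q_1=0$ and $\int q_2=1$. Set
\[
m_*=q(u)\,m_0,\qquad q=1+s_1q_1+s_2q_2 .
\]
For small $(s_1,s_2)$, $m_*\in M_1$. At $(0,0)$ the left side of \eqref{eq:one} vanishes, and its $s_2$-derivative is $-\int\tau_0^2\,d\Delta\ne0$. The implicit function theorem gives a solution with $s_1\ne0$, and for this solution $q$ is not constant.

By Snell's law, the ray with parameter $p$ has $\Delta=\int_0^1p\,(q^2-p^2)^{-1/2}du$ and $\tau_*'(\Delta)=p$. Therefore
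\[
\frac{\tau_*(0)}{\tau_*''(0)}=\int_0^1q\,du\int_0^1q^{-1}du>1=\frac{\tau_0(0)}{\tau_0''(0)}
\]
by the Cauchy--Schwarz inequality. So $\tau_*\not\equiv\tau_0$, and $\Ett[m_0]>0$.
\end{proof}

\section{Extended Source Inversion}

Drop the short-support requirement on the wavelets and penalize their spread instead. For $m\in M_1$ and $\alpha>0$, the reduced penalty objective is
\begin{equation}\label{eq:J}
\tJ[m]=\int_Y\min_w\frac{\|F[m]w-d_y\|^2+\alpha^2A^2\|tw\|^2}{2\|d_y\|^2}\,d\mu(y).
\end{equation}
The factor $A^2$ puts the penalty in the units of the data. For one trace in a homogeneous medium it does not depend on $m$, and \eqref{eq:J} is the objective of \cite{S21} with a rescaled $\alpha$.

The other natural normalization is the quotient of Warner and Guasch \cite{WG}. We take the version in which the filter acts on the impulse response:
\begin{equation}\label{eq:awi}
\Jawi[m]=\int_Y\frac{\|tF[m]^{-1}d_y\|^2}{2\|F[m]^{-1}d_y\|^2}\,d\mu(y).
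\end{equation}
The inverse exists because $B$ is a Volterra operator, with $\|(1+B)^{-1}\|\le\exp(\tmax\sup|b|)$.

If $F$ is replaced by $F_0$, the substitution $v=F_0w$ and pointwise minimization show that each objective has exactly the form \eqref{eq:E}. The loss is
\begin{equation}\label{eq:loss}
\ell(\tau,y)=\frac{1}{\|d_y\|^2}\int_0^{\tmax}\psi(\tau-t)\,d_y(t)^2\,dt,
\end{equation}
where $\psi(s)=\frac12\alpha^2s^2/(1+\alpha^2s^2)$ for $\tJ$, and $\psi(s)=\frac12s^2$ for $\Jawi$. For the wave equation, the same description is accurate through second derivatives if the traces are concentrated in time.

\begin{proposition}\label{prop:tail}
Let $K\subset M_1$ be compact. Let $J$ be $\tJ$ or $\Jawi$, and let $E$ be given by \eqref{eq:E} and \eqref{eq:loss}. There are $k_0\ge1$ and $C$, independent of $\mu$ and of the data, such that for $m\in K$, $f\in C_c^\infty(\Omega)$ and $j=0,1,2$,
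\[
\left|\frac{d^j}{ds^j}(J-E)[m(1+sf)]\Big|_{s=0}\right|\le C\,\|f\|_{C^{k_0}}^j\ \sup_y\frac{\|d_y\|_{L^1}^2}{\|d_y\|^2}.
\]
\end{proposition}

\begin{proof}
The derivatives of a smooth map on a Fr\'echet space are locally bounded by one of its seminorms. By compactness there is thus a $k_0$ such that the $j$th $s$-derivatives of $\tau$ and $b$ are at most $C\|f\|^j_{C^{k_0}}$ in the supremum norm, for $m\in K$ and $j\le2$.

Fix $y$ and normalize $\|d\|=1$. Put $L=1+B$, and let $X$ be multiplication by $t-\tau$. The integrands in \eqref{eq:J} and \eqref{eq:awi} are
\begin{equation}\label{eq:forms}
\tfrac12-\tfrac12\bigl\langle L(L^*L+\alpha^2X^2)^{-1}L^*d,d\bigr\rangle
\qquad\text{and}\qquad
\frac{\|XL^{-1}d\|^2}{2\|L^{-1}d\|^2}.
\end{equation}

Consider the algebra of operators $X_0+Z$, where $X_0$ is multiplication by a bounded function and $Z$ has a bounded integral kernel. The operators $Z$ form an ideal. If $X_0$ and $X_0+Z$ are invertible on $L^2$, then
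\[
(X_0+Z)^{-1}=X_0^{-1}-X_0^{-1}ZX_0^{-1}+X_0^{-1}Z(X_0+Z)^{-1}ZX_0^{-1}.
\]
The last two terms map $L^1$ to $L^\infty$, so the inverse belongs to the algebra.

The inverses in \eqref{eq:forms} are uniformly bounded on $L^2$. Hence each of the three quadratic forms in \eqref{eq:forms} equals its value for $B=0$ plus a term $\langle Zd,d\rangle$. By the product rule, the $j$th $s$-derivative of the kernel of $Z$ is bounded by $C\|f\|^j_{C^{k_0}}$. A bounded kernel contributes at most its supremum times $\|d\|_{L^1}^2$. Finally, the denominator in \eqref{eq:forms} is bounded below, and $\|d\|_{L^1}^2\le\tmax$. The quotient rule and integration over $Y$ complete the proof.
\end{proof}

\section{Local Minimizers}

From here on, all functions and distributions on $S^2$ are real and even. Let $x=\gamma_y(t)$ be an interior point of a recorded ray, with Euclidean unit tangent $\theta$. For unit vectors $\omega\perp\theta$, put
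\[
W(x,\theta,\omega)=m(x)\,\omega\cdot\Gamma(t,t)\omega .
\]
This weight is positive by \eqref{eq:pos}. It is well defined because $(x,\theta)$ determines $y$: follow the ray in both directions until it meets $\partial\Omega$.

For $\varphi\in C_c^\infty(\Omega\times S^2)$, define a weighted Funk transform and its ray integral by
\begin{equation}\label{eq:funk}
\cT_x\varphi(\theta)=\int_{\omega\perp\theta}W(x,\theta,\omega)\,\varphi(x,\omega)\,d\omega,\qquad
S\varphi(y)=\int_0^\tau(\cT_{\gamma_y(t)}\varphi)(\theta(t))\,dt .
\end{equation}
The next proposition identifies $S(a^2)$, up to a factor, as the mean second-order time gain due to a rapid oscillation of amplitude $a$. The average is taken over oscillations and not over rays, so $\mu$ needs no regularity.

Let $\xi\in\bR^3$ be random, with a smooth radial density $g(|\xi|)$ supported in $1<|\xi|<2$. Let $\vartheta$ be an independent uniform phase. For $a\in C_c^\infty(\Omega\times S^2)$ and $\kappa\ge1$, set
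\[
f_\kappa(x)=a(x,\xi/|\xi|)\cos(\kappa\,\xi\cdot x+\vartheta).
\]

\begin{proposition}\label{prop:osc}
Let $c_0=\pi\int r^3g(r)\,dr$. Then
\[
\|f_\kappa\|_{C^k}=O(\kappa^k),\qquad \bE\,(If_\kappa)^2=O(\kappa^{-1}),\qquad \bE\,Q(f_\kappa)=c_0\,\kappa\,S(a^2)+O(1).
\]
The estimates are uniform for $y\in Y$, for $m$ in a compact subset of $M$, and for $a$ in a bounded subset of $C_c^\infty(\Omega\times S^2)$.
\end{proposition}

\begin{proof}
The first estimate is clear. The covariance of $f_\kappa(x)$ and $f_\kappa(x')$ is $\mathcal C(x,x',\kappa(x-x'))$, where
\[
\mathcal C(x,x',z)=\frac12\int a(x,\xi/|\xi|)\,a(x',\xi/|\xi|)\cos(\xi\cdot z)\,g(|\xi|)\,d\xi .
\]
This function and all its derivatives decrease rapidly in $z$. Since $\gamma$ minimizes time, $|\gamma(t)-\gamma(t')|\ge|t-t'|/\sup m$. So the double integral of any rapidly decreasing function of $\kappa(\gamma(t)-\gamma(t'))$ is $O(\kappa^{-1})$. This proves the second estimate.

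To compute $\bE\,Q(f_\kappa)$, apply $\partial_{x_i}\partial_{x'_j}$ to the covariance. By the same observation, terms with at most one $z$-derivative contribute $O(1)$. With $t'=t+s/\kappa$, the remaining term is
\[
-\kappa\iint\sum_{i,j}\Gamma_{ij}(t,t')\,(\partial_{z_i}\partial_{z_j}\mathcal C)\bigl(\gamma(t),\gamma(t'),\kappa(\gamma(t)-\gamma(t'))\bigr)\,ds\,dt .
\]

Replace the third argument by $-s\dot\gamma(t)$, from which it differs by $O(s^2/\kappa)$. Replace $t'$ by $t$ elsewhere. Since $\Gamma$ is Lipschitz, the integrand changes by $O(\kappa^{-1}(1+|s|)^{-2})$. For $|s|\le c\kappa$ with $c$ small, this follows from the mean value theorem. For larger $|s|$ it follows from rapid decrease of both expressions.

Because $a$ has compact support in $\Omega$, only values of $t$ bounded away from $0$ and $\tau$ contribute. The $s$-integral may therefore be extended to $\bR$ with negligible error. Since $\dot\gamma=\theta/m$, Fourier inversion gives
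\[
\int_\bR\int_{\bR^3}v(\xi)\cos(s\,\xi\cdot\dot\gamma)\,d\xi\,ds=2\pi m\int_{\theta^\perp}v
\]
for $v\in C_c^\infty(\bR^3)$. Take $v=\frac12(\xi\cdot\Gamma(t,t)\xi)\,a^2g$ and use polar coordinates in $\theta^\perp$ to obtain the third estimate.
\end{proof}

The transforms $\cT_x(a^2)$ do not exhaust the positive functions of direction. On a thin enough band
\[
\cB_s=\{\theta\in S^2:|\theta\cdot\bn|\le s\},
\]
however, they produce every smooth function up to an additive constant. The proof of this fact is in the Appendix.

\begin{proposition}\label{prop:band}
Let $\bn$ be a unit vector. Let $W$ be a smooth positive weight, defined for $x$ near $x_0$ and for all $\theta\perp\omega$, and even in each of $\theta$ and $\omega$. Suppose that $W$ depends continuously, in the $C^\infty$ topology, on a parameter $m$ near $m_0$ in a compact metric space.

Then there are $s\in(0,1)$ and neighborhoods $U_0$ of $x_0$ and $\cN$ of $m_0$ with the following property. For every open $U\subset U_0$, every $m\in\cN$ and every $H\in C_c^\infty(U\times S^2)$, there exist $f\in C_c^\infty(U)$ and $a\in C_c^\infty(U\times S^2)$ such that
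\[
H(x,\theta)=f(x)+\cT_x(a^2)(\theta)\qquad\text{for }x\in U,\ \theta\in\cB_s .
\]
If $H$ ranges over a bounded set, then so do $f$ and $a$, uniformly in $m\in\cN$.
\end{proposition}

Finite aperture turns this local statement into a global one.

\begin{proposition}\label{prop:rep}
Suppose that $Y$ has finite aperture, $K\subset M$ is compact, and $\cH\subset C^\infty(\cP)$ is bounded. For every $m\in K$ and $h\in\cH$ there is a representation
\begin{equation}\label{eq:rep}
h=If+\sum_{i=1}^NS(a_i^2)\qquad\text{on }Y .
\end{equation}
The number $N$ is independent of $m$ and $h$. The functions $f$ and $a_i$ range over bounded subsets of $C_c^\infty(\Omega)$ and $C_c^\infty(\Omega\times S^2)$.
\end{proposition}

\begin{proof}
By compactness it suffices to treat $m$ in a neighborhood $\cN\subset K$ of a given $m_0$. We shrink $\cN$ finitely many times without comment.

Call $y\in Y$ \emph{good} if there are neighborhoods $V\subset\cP$ of $y$ and $\cN$ of $m_0$ such that the conclusion holds for $m\in\cN$ and every bounded $\cH\subset C_c^\infty(V)$. The good pairs form a relatively open subset of $Y$. Representations can be added, so a partition of unity gives the following.

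\begin{quote}
$(*)$ If $Z$ is a compact set of good pairs, there are neighborhoods $V_Z$ of $Z$ and $\cN$ of $m_0$ such that the conclusion holds for $m\in\cN$ and every bounded family of functions vanishing on $Y\setminus V_Z$.
\end{quote}

It is therefore enough to show that every pair is good. Suppose that the compact set $Y'$ of remaining pairs is not empty.

\emph{Step 1: a point of contact.} Let $D$ be the union of the $m_0$-rays of the pairs in $Y'$. This compact set meets $\Omega$, and it meets $\partial\Omega$ only at sources and receivers. By the aperture hypothesis it misses a neighborhood of some boundary point, so $\Omega\setminus D\ne\emptyset$.

Since $\Omega$ is connected, some $x'\in D\cap\Omega$ is a limit of points of $\Omega\setminus D$. Take such a point $x''$ close to $x'$, and let $x_0$ be a point of $D$ nearest to $x''$. Then $|x_0-x'|\le2|x''-x'|$, so $x_0\in\Omega$. Let $\bn$ be the direction of $x''-x_0$. A ray of $Y'$ through $x_0$ passes closest to $x''$ there, and hence is orthogonal to $\bn$ at $x_0$.

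\emph{Step 2: the weight near $x_0$.} The line elements $(x_0,\theta)$ that lie on $m_0$-rays of $Y$ form a compact set. Let $(x,\theta)$ lie in a small neighborhood $\mathcal O$ of this set, and let $m\in\cN$. By transversality, the $m$-ray through $(x,\theta)$ meets $\partial\Omega$ in a pair $\pi_m(x,\theta)$ that depends smoothly on $(x,\theta)$. The weight $W$ computed along this ray is smooth and positive on $\mathcal O$.

Choose an even cutoff $\zeta\in C_c^\infty(\mathcal O)$, with $0\le\zeta\le1$, equal to $1$ near the compact set. Apply Proposition \ref{prop:band} to the weight $\zeta W+1-\zeta$, obtaining $s$ and $U_0$. Now choose a ball $U\subset U_0$ about $x_0$, with $\overline U\subset\Omega$, so small that:
\begin{itemize}
\item for $m\in\cN$, $\zeta=1$ at every line element over $U$ of every $m$-ray of $Y$;
\item the compact set
\[
Z=\{y\in Y:\text{ the $m_0$-ray of $y$ meets $\overline U$ with }|\theta\cdot\bn|\ge s\}
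\]
is disjoint from $Y'$.
\end{itemize}
Both conditions can be met by compactness, the second because of Step 1. By the first, the modification of $W$ does not affect $S(a^2)$ on $Y$ when $a$ is supported over $U$. By the second, $(*)$ applies to $Z$.

\emph{Step 3: a pair in $Y'$ is good.} Let $y_0\in Y'$ have its $m_0$-ray through $x_0$. Choose $\chi_0\in C_c^\infty(U)$ with $\chi_0\ge0$ and $\chi_0(x_0)>0$. Then $I\chi_0$ is bounded below by a positive constant on a neighborhood $V$ of $y_0$, for $m\in\cN$. Given $h\in C_c^\infty(V)$, put
\[
H(x,\theta)=\zeta(x,\theta)\,\chi_0(x)\,\Bigl(\frac{h}{I\chi_0}\Bigr)(\pi_m(x,\theta)),
\]
with the quotient extended by zero outside $V$. For $y\in Y$, the integral of $H$ along $\gamma_y$ is $h(y)$.

Take $f$ and $a$ from Proposition \ref{prop:band}. The remainder $H_1=H-f-\cT_x(a^2)$ is supported in $U\times\{|\theta\cdot\bn|\ge s\}$. On $Y$,
\[
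h=If+S(a^2)+h_1,\qquad h_1(y)=\int_0^\tau H_1(\gamma_y(t),\theta(t))\,dt .
\]
The function $h_1$ is smooth near $Y$; extend it to $\cP$ with a fixed cutoff. It ranges over a bounded set when $h$ does, uniformly in $m\in\cN$.

For $y$ in the compact set $Y\setminus V_Z$, the line elements of the $m_0$-ray avoid the compact set $\overline U\times\{|\theta\cdot\bn|\ge s\}$. The same is then true for $m\in\cN$, so $h_1=0$ on $Y\setminus V_Z$. By $(*)$, $h_1$ has a representation with the required bounds, and therefore so does $h$. Thus $y_0$ is good, a contradiction.
\end{proof}

The decoupling principle follows.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item $Y$ has finite aperture and $K\subset M$ is compact;
\item $E$ is given by \eqref{eq:E}, with $|\partial_t\ell|,|\partial_t^2\ell|\le\Lambda$;
\item $m\in K$ is $\eps$-minimal for $E$, with $0\le\eps\le1$.
\end{enumerate}
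Then for every bounded set $\cH\subset C^\infty(\cP)$,
\begin{equation}\label{eq:main}
\left|\int_Yh(y)\,\partial_t\ell(\tau[m](y),y)\,d\mu(y)\right|\le C\eps^{1/(2k)},\qquad h\in\cH .
\end{equation}
The constant depends only on $\Omega$, $Y$, $K$, $\cH$, $k$ and $\Lambda$. In particular, every regular local minimizer of $E$ satisfies
\[
\partial_t\ell(\tau[m](y),y)=0\qquad\text{for $\mu$-almost every }y .
\]
\end{theorem}

\begin{proof}
Represent $h$ by \eqref{eq:rep}. The first condition in \eqref{eq:epsmin} gives $\int\rho\,If\,d\mu\le C\eps$.

Apply the second condition to the oscillation $f_\kappa$ built from $a_i$, and take expectations. By \eqref{eq:hess} and Proposition \ref{prop:osc},
\[
-C\eps\kappa^{2k}\le\bE\,D^2E[m](f_\kappa,f_\kappa)\le C-c_0\kappa\int\rho\,S(a_i^2)\,d\mu .
\]
Hence $\int\rho\,S(a_i^2)\,d\mu\le C(\kappa^{-1}+\eps\kappa^{2k-1})$. Take $\kappa=\eps^{-1/(2k)}$, or let $\kappa\to\infty$ if $\eps=0$. Summation gives $\int\rho h\,d\mu\le C\eps^{1/(2k)}$. The same argument applies to $-h$.

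If $\eps=0$, take $K=\{m\}$. The measure $\rho\mu$ then annihilates every smooth function, so it is zero.
\end{proof}

For $m,m_*$ in a compact set $K\subset M$, the travel time error
\[
r=\tau[m]-\tau[m_*]
\]
is smooth on a fixed neighborhood of $Y$. After multiplication by a cutoff it ranges over a bounded subset of $C^\infty(\cP)$, so $h=r$ is admissible in \eqref{eq:main}.

\begin{theorem}\label{thm:tomo}
Suppose that $Y$ has finite aperture and that the picks $t_{\rm obs}$ are bounded.
\begin{enumerate}
\item If $m\in M$ is stationary for $\Ett$ and $\Ett[m]>0$, then $D^2\Ett[m](f,f)<0$ for some $f\in C_c^\infty(\Omega)$. Hence every local minimizer of $\Ett$ in $M$ has zero residual, and is a global minimizer.
\item Let $K\subset M$ be compact and $m,m_*\in K$. If $t_{\rm obs}=\tau[m_*]+e$ and $m$ is $\eps$-minimal for $\Ett$ with $\eps\le1$, then
\[
\|\tau[m]-\tau[m_*]\|_\mu\le\|e\|_\mu+C\eps^{1/(4k)} .
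\]
The constant depends only on $\Omega$, $Y$, $K$, $k$ and a bound for $|t_{\rm obs}|$.
\end{enumerate}
\end{theorem}

\begin{proof}
A stationary point with no negative direction is $0$-minimal. Its residual $\rho$ then vanishes almost everywhere by Theorem \ref{thm:main}, which proves item 1.

In item 2, $\rho=r-e$. The choice $h=r$ gives $\|r\|_\mu^2-\|r\|_\mu\|e\|_\mu\le C\eps^{1/(2k)}$, and the bound follows.
\end{proof}

\noindent\textbf{Remark:} For finitely many traces, item 1 is elementary, because integrals along distinct rays are linearly independent. That argument gives no control as the sampling is refined. The constant in item 2 is the same for every measure $\mu$ on $Y$.

\medskip\noindent\textbf{Remark:} If no regular model fits the picks exactly, item 1 says that $\Ett$ has no regular local minimizer at all. For noisy picks, the useful statement is therefore item 2.

\medskip\noindent\textbf{Remark:} In two dimensions, $\cT_x$ is a rotation through a right angle followed by multiplication by a positive function. Proposition \ref{prop:band} then holds for all directions at once, and the remainder $H_1$ in Step 3 vanishes. So in the plane, Theorems \ref{thm:main} and \ref{thm:tomo} hold without the aperture hypothesis.

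\medskip
We now return to waveforms. Suppose that
\begin{equation}\label{eq:data}
d_y=d_{*,y}+n_y,\qquad d_{*,y}=F[m_*]w_{*,y}\ \text{ or }\ F_0[m_*]w_{*,y},\qquad \|n_y\|\le\eta\|d_{*,y}\| .
\end{equation}
Each $w_{*,y}$ is a nonzero square-integrable wavelet supported in $[-\lambda,\lambda]$. The wavelets are unknown and may vary from trace to trace. They need not contain low frequencies.

\begin{theorem}\label{thm:esi}
Suppose that
\begin{enumerate}
\item $Y$ has finite aperture, $K\subset M_1$ is compact, and $m,m_*\in K$;
\item the data satisfy \eqref{eq:data} with $\eta\le1/2$, and $\lambda\le\tau[m_*]\le\tmax-\lambda$ on $Y$;
\item $J$ is $\Jawi$, or $\tJ$ for any $\alpha>0$, and $m$ is $\eps$-minimal for $J$.
\end{enumerate}
Then the following bounds hold, with $C$ depending only on $\Omega$, $Y$, $K$, $\tmax$, $\alpha$ and $k$.
\begin{itemize}
\item[(a)] If $J$ is defined with the wave equation operator $F$, and $k$ is at least the integer $k_0$ of Proposition \ref{prop:tail}, then
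\[
\|\tau[m]-\tau[m_*]\|_\mu\le C(\lambda+\eta^2+\eps)^{1/(4k)} .
\]
\item[(b)] If $J$ is defined with the geometric optics operator $F_0$, then
\[
\|\tau[m]-\tau[m_*]\|_\mu\le C\bigl(\lambda+\eta^2+\eps^{1/(4k)}\bigr).
\]
\item[(c)] In case (b) with $\eps=0$, $|\tau[m]-\tau[m_*]|\le C(\lambda+\eta^2)$ for $\mu$-almost every trace. If also $d_y=F_0[m_*]w_{*,y}$, the bound is $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\delta=\lambda+\eta^2$ and $v=F_0[m_*]w_{*,y}$. The function $v$ is supported within $\lambda$ of $\tau[m_*](y)$. Since $\eta\le1/2$ and $(1+B)^{-1}$ is bounded, $\|v\|\le C\|d_y\|$ and $\|n_y\|\le2\eta\|d_y\|$. Also $\|Bv\|\le C\|v\|_{L^1}\le C\lambda^{1/2}\|v\|$. Therefore
\begin{equation}\label{eq:conc}
\|d_y-v\|^2\le C\delta\|d_y\|^2,\qquad \|d_y\|_{L^1}^2\le C\delta\|d_y\|^2 .
\end{equation}
So all but a fraction $C\delta$ of the energy of $d_y$ lies within $\lambda$ of $\tau[m_*](y)$. For the loss \eqref{eq:loss}, this gives
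\begin{equation}\label{eq:rho}
\rho=\psi'(r)+O(\delta)\qquad\text{uniformly on }Y .
\end{equation}

For both choices of $\psi$, $s\psi'(s)\ge cs^2$ when $|s|\le\tmax$. The derivatives of $\ell$ are bounded independently of the data.

In case (b), $J=E$. Theorem \ref{thm:main} with $h=r$ gives
\[
c\|r\|_\mu^2\le C\delta\|r\|_\mu+C\eps^{1/(2k)},
\]
which proves the bound for $\eps\le1$. For $\eps>1$ it is trivial, since $|r|\le\tmax$.

In case (a), Proposition \ref{prop:tail} and \eqref{eq:conc} show that $m$ is $(\eps+C\delta)$-minimal for $E$. The bound follows from (b).

In case (c), $\rho=0$ almost everywhere, and \eqref{eq:rho} gives $|r|\le C\delta$. If $d_y=v$ and $|r(y)|>\lambda$, then $\psi'(\tau[m](y)-t)$ has one strict sign on the support of $d_y$, so $\rho(y)\ne0$.
\end{proof}

The last assertion is the noise-free single-trace bound of \cite{S21}, now valid for almost every trace of a heterogeneous survey. As in that paper, truncation of the extended wavelets solves the Inverse Problem.

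\begin{corollary}
In case (a) of Theorem \ref{thm:esi}, let $J=\tJ$, and suppose that $\sigma=(\lambda+\eta^2+\eps)^{1/(8k)}\le1$. Let $w_y$ be the minimizing wavelet in \eqref{eq:J}. Then
\[
\left(\int_Y\frac{\|F[m]\mathbf 1_{[-\sigma,\sigma]}w_y-d_y\|^2}{\|d_y\|^2}\,d\mu\right)^{1/2}\le C\sigma .
\]
\end{corollary}

\begin{proof}
By Proposition \ref{prop:tail}, \eqref{eq:loss} and \eqref{eq:conc}, $\tJ[m]\le C(\|r\|_\mu^2+\delta)\le C\sigma^4$. Truncation changes the modeled trace by at most $C\sigma^{-1}A\|tw_y\|$ in norm. The mean-square relative error is therefore at most $C(1+\sigma^{-2})\tJ[m]\le C\sigma^2$.
\end{proof}

\noindent\textbf{Remark:} Models that meet the hypotheses exist. At $m_*$, $\rho=O(\delta)$ and $\partial_t^2\ell=\psi''(0)+O(\delta)$. By \eqref{eq:hess} and Proposition \ref{prop:tail}, $m_*$ is $C\delta$-minimal for $J$ when $k\ge k_0$.

\medskip\noindent\textbf{Remark:} The Hessian condition in \eqref{eq:epsmin} cannot be omitted. In the example of Theorem \ref{thm:saddle}, with noise-free data, the gradient of $\Jawi$ at $m_0$ is $O(\lambda)$. The travel time error there is positive and independent of $\lambda$.

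\medskip\noindent\textbf{Remark:} These results have the following limits.
\begin{itemize}
\item They do not show that an iteration stays in a compact set of regular models. It may instead approach crossing, conjugate or grazing rays, or lose smoothness.
\item The negative directions constructed here are oscillatory, so a fixed coarse parametrization may still have spurious minima.
\item The conclusion is a fit to the data. A finite-aperture survey need not determine the model.
\item The proof does not cover three-dimensional surveys that use every boundary point. It also does not cover the penalty \eqref{eq:J} without the factor $A^2$, whose loss depends on amplitude as well as on time.
\item The exponent $1/(4k)$ is not claimed to be sharp.
\end{itemize}

\section*{APPENDIX: THE WEIGHTED FUNK TRANSFORM ON A THIN BAND}

Even functions on $S^2$ are functions on the projective plane, and $H^r$ denotes the Sobolev spaces there. For a smooth positive weight, even in each variable, let
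\[
\cT\varphi(\theta)=\int_{\omega\perp\theta}W(\theta,\omega)\,\varphi(\omega)\,d\omega .
\]
The incidence relation $\theta\perp\omega$ between two projective planes satisfies the Bolker condition in both directions. We use the following consequence \cite{GS,Q}: the operators $\cT$ and $\cT^*$ map $H^r$ to $H^{r+1/2}$ for every $r$, and $\cT\cT^*$ is an elliptic pseudodifferential operator of order $-1$. Since $\cT$ is linear in $W$, the closed graph theorem shows that it depends continuously on $W\in C^\infty$ in each of these operator norms.

\begin{lemma}\label{lem:dual}
Given $W$ and $\bn$, there is $s\in(0,1)$ such that the only distribution $\nu$ with
\[
\operatorname{supp}\nu\subset\cB_s,\qquad \cT^*\nu\le0,\qquad \langle\nu,1\rangle\ge0
\]
is $\nu=0$.
\end{lemma}

\begin{proof}
\emph{Reduction to the equator.} If $\cT^*\nu\le0$, then $\cT^*\nu$ is a measure of total variation $|\langle\nu,\cT1\rangle|$. Finite measures on a surface belong to $H^{-3/2}$. Ellipticity of $\cT\cT^*$ therefore gives $\nu\in H^{-2}$, with
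\[
\|\nu\|_{H^{-2}}\le C\bigl(\|\cT^*\nu\|_{H^{-3/2}}+\|\nu\|_{H^{-3}}\bigr)\le C\|\nu\|_{H^{-3}} .
\]
Suppose that nonzero solutions exist for a sequence $s\to0$, and normalize them in $H^{-3}$. By Rellich's theorem a subsequence converges in $H^{-3}$. The limit $\nu$ is a nonzero element of $H^{-2}$, supported on the equator $\cB_0$, and it satisfies both inequalities.

\emph{Coordinates.} Let $e(\phi)$ be the unit vector at angle $\phi$ in the plane $\bn^\perp$, and let $e^\perp=e(\phi+\pi/2)$. Parametrize
\[
\theta=\frac{e(\phi)-p\,\bn}{\sqrt{1+p^2}},\qquad \omega=\pm\frac{\bn+z}{\sqrt{1+|z|^2}},\quad z\in\bn^\perp .
\]
Then $\theta\perp\omega$ means $z\cdot e=p$. For $\varphi$ compactly supported in $z$,
\[
\cT\varphi(\phi,p)=\int_\bR w(\phi,p,\sigma)\,\varphi(pe+\sigma e^\perp)\,d\sigma ,
\]
where $w$ is smooth and positive, and $w(\phi+\pi,-p,-\sigma)=w(\phi,p,\sigma)$.

A distribution supported on $p=0$ is a finite sum of transversal derivatives of distributions on the circle. Derivatives of order $j\ge2$ cannot occur in $H^{-2}$. To see this, test against $v(\phi)p^j\chi(p/\delta)$, with $\chi$ a cutoff equal to $1$ near $0$; its $H^2$ norm is $O(\delta^{j-3/2})$. Thus
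\[
\langle\nu,h\rangle=\langle\nu_0,h(\cdot,0)\rangle+\langle\nu_1,\partial_ph(\cdot,0)\rangle .
\]
Since $\nu$ is even, $\nu_0$ is $\pi$-periodic and $\nu_1$ is $\pi$-antiperiodic.

\emph{The term $\nu_1$ vanishes.} Fix a nonzero $\zeta\ge0$ in $C_c^\infty(1,2)$. For a smooth function $v$ on the circle, put
\[
\varphi_\delta(z)=\zeta(|z|/\delta)\,v(\arg z).
\]
As $\delta\to0$ these functions remain bounded and tend to zero at every point. Since $\cT^*\nu$ is a finite measure, $\langle\nu,\cT\varphi_\delta\rangle\to0$. On the other hand,
\[
\cT\varphi_\delta(\phi,p)=\delta\int w(\phi,p,\delta\sigma)\,\varphi_1\bigl((p/\delta)e+\sigma e^\perp\bigr)\,d\sigma .
\]
Hence, in $C^\infty$ of the circle, $\cT\varphi_\delta(\cdot,0)\to0$ and
\[
\partial_p\cT\varphi_\delta(\phi,0)\to w(\phi,0,0)\int e\cdot\nabla\varphi_1(\sigma e^\perp)\,d\sigma
=c_1\,w(\phi,0,0)\bigl[v'(\phi-\tfrac\pi2)-v'(\phi+\tfrac\pi2)\bigr],
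\]
where $c_1=\int\zeta(\sigma)\,d\sigma/\sigma>0$. As $v$ ranges over the smooth $\pi$-antiperiodic functions, the limit ranges over all such functions. So $\nu_1$ annihilates them all, and $\nu_1=0$.

\emph{The term $\nu_0$ vanishes.} Now let $v\ge0$ be $\pi$-periodic. Then $\varphi_1\ge0$, and
\[
\cT\varphi_1(\phi,0)=v(\phi+\tfrac\pi2)\int w(\phi,0,\sigma)\,\zeta(|\sigma|)\,d\sigma .
\]
Every smooth nonnegative $\pi$-periodic function arises in this way. The inequality $\cT^*\nu\le0$ therefore makes $\nu_0$ a nonpositive measure. Its total mass is $\langle\nu,1\rangle\ge0$, so $\nu_0=0$. This contradicts $\nu\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
Write $\cT$ for the transform at $(x_0,m_0)$, and take $s$ from Lemma \ref{lem:dual}. Let $\beta$ be a smooth function on the sphere that vanishes exactly on $\cB_s$.

\emph{A right inverse on the band.} The operator
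\[
P_x=\cT_x\cT_x^*+\beta(1-\Delta_{S^2})^{-1}\beta
\]
is self-adjoint and elliptic of order $-1$, so it has index zero and a smooth null space. At $(x_0,m_0)$, an element $\nu$ of the null space satisfies $\cT^*\nu=0$ and $\beta\nu=0$. Lemma \ref{lem:dual}, applied to $\nu$ or to $-\nu$, gives $\nu=0$.

Thus $P_x:H^0\to H^1$ is invertible for $(x,m)$ in a compact neighborhood of $(x_0,m_0)$. By ellipticity it is invertible from $H^r$ to $H^{r+1}$ for every $r$ on the same neighborhood. Put
\[
R_x=\cT_x^*P_x^{-1}:H^{r+1/2}\to H^r .
\]
This family is smooth in $x$, and its derivatives are continuous in $m$. Since the second term of $P_x$ carries the factor $\beta$,
\[
\cT_xR_xh=h\qquad\text{on }\cB_s .
\]

\emph{A positive function with constant transform on the band.} Consider the convex cone
\[
\{\cT\varphi+\beta v-c:\ \varphi,v\text{ smooth},\ \varphi\ge0,\ c\in\bR\}.
\]
It is dense in $H^{5/2}$. Otherwise the Hahn--Banach theorem would give a nonzero $\nu$ that is nonpositive on the cone. Such a $\nu$ has $\cT^*\nu\le0$, $\beta\nu=0$ and $\langle\nu,1\rangle=0$, contrary to Lemma \ref{lem:dual}.

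Approximate $-\cT1$ by an element of the cone. This produces smooth functions $\varphi_1\ge1$ and $v$, and a constant $c$, for which
\[
g_x=\cT_x\varphi_1+\beta v-c
\]
is as small as we wish in $H^{5/2}$ at $(x_0,m_0)$. Since $H^2\subset C^0$, we can arrange $|R_xg_x|<1/2$ at that point, and hence on a smaller neighborhood $U_0\times\cN$. There,
\[
\varphi_0(x,\cdot)=\varphi_1-R_xg_x\ge\tfrac12,\qquad \cT_x\varphi_0=c\quad\text{on }\cB_s .
\]

\emph{Conclusion.} Given $H\in C_c^\infty(U\times S^2)$, choose $\chi\in C_c^\infty(U)$ equal to $1$ on the projection of its support. Put $\Lambda_0=2+2\sup|R_xH|$ and
\[
a=\chi\,(\Lambda_0\varphi_0+R_xH)^{1/2},\qquad f=-c\Lambda_0\chi^2 .
\]
The expression under the root is at least $1$, so $a$ is smooth. On $U\times\cB_s$,
\[
\cT_x(a^2)=\chi^2(c\Lambda_0+H)=H-f .
\]
If $H$ ranges over a bounded set, one cutoff $\chi$ serves for all of its members. The formulas then show that $f$ and $a$ range over bounded sets, uniformly in $m\in\cN$.
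\end{proof}

\end{document}
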